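# DERIVATIVE-FREE OPTIMAL ITERATIVE METHODS THAT TOLERATE FALSE FUNCTION VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract —** We construct derivative-free methods for simple zeros of smooth functions that keep a high order when some function values are replaced, without notice, by arbitrary numbers. With $n\ge 3k+1$ evaluations per iteration, at most $k$ of them false, the methods have local order $2^{n-3k-1}$. No deterministic method without memory does better on all analytic functions, even with derivatives, if the error estimate is required in a full neighbourhood of the zero. When a bound for the current error is supplied, the optimal order of deterministic derivative-free methods rises to $2^{n-2k-1}$. With memory, for analytic functions and a proportion $\rho<1/2$ of false values, it is $2^{1-2\rho}$ per evaluation. Arithmetic is exact, and only evaluations are counted.

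**2020 Mathematics Subject Classification:** 65H05, 65D05, 65Y20.

**Keywords:** iterative methods, non-linear equations, derivative-free, convergence order, Kung–Traub bound, fault tolerance.

## 1. Introduction

Kung and Traub [5] constructed derivative-free iterations without memory that reach order $2^{n-1}$ with $n$ evaluations. They conjectured that this order is maximal, and Colbrook [2] has recently proved the conjecture. The simplest optimal derivative-free scheme for $f(x)=0$ is Steffensen's method

$$x^{+}=x-\frac{f(x)^2}{f(x)-f(x-f(x))}. \tag{1.1}$$

Khattri and Agarwal [4, Theorem 2.1] extended it to a family of order four that uses three values of a function with three derivatives.

These results assume that every evaluation is correct. Our aim is to remove this assumption and to find exactly what its removal costs. Suppose that up to $k$ values in each iteration are false. The obvious remedy is to repeat every evaluation until one answer has occurred $k+1$ times, which takes up to $(k+1)m+k$ evaluations for order $2^{m-1}$. We prove that $m+3k$ evaluations suffice, and that deterministic methods without memory need this many, with order defined as in (2.1) below. In particular, the three evaluations for order four in [4] become exactly $3+3k$. If a bound for the error is supplied, the exact count for deterministic derivative-free methods is $m+2k$. We also determine the optimal rate of such methods with memory.

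The case $k=0$ is known [1, 2, 5]. To our knowledge, the results for $k\ge1$ are new. The closest earlier work concerns bisection with false answers [6, 8] and fixed-point iteration under hardware faults [10], where convergence is linear.

We borrow inverse interpolation from [5] and the choice of a largest consistent subset of the data from robust fitting [3]. The price of two values per error is familiar from coding theory [7, 9], where the interpolation nodes are fixed in advance. Here the nodes must approach the zero doubly exponentially fast, although they are computed from data that may be false. Lemma 2.1 resolves this difficulty.

## 2. Methods and convergence analysis

A *method without memory with $n$ evaluations* is a deterministic procedure that receives only a point $x$, makes at most $n$ requests, and returns a point $x^+$. Each request is for a number $f^{(\nu)}(y)$, where $y$ and $\nu\ge 0$ depend on $x$ and on the earlier answers. The method is derivative-free if always $\nu=0$. An answer is *false* if it differs from the number requested. False answers are arbitrary real numbers and are not marked.

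The method has *order $p$ under $k$ faults* at a simple zero $\gamma$ of $f$ if

$$|x^+-\gamma|\le K|x-\gamma|^p \tag{2.1}$$

for all $x$ in a neighbourhood of $\gamma$, including $x=\gamma$, and for all runs with at most $k$ false answers. The constant $K$ and the neighbourhood may depend on $f$.

Our methods collect pairs $(y_i,v_i)$, where $v_i$ is the answer to a request for $f(y_i)$. Let $S=\{i_0<\dots<i_l\}$ be a set of indices whose values $v_i$ are distinct. Write the polynomial of degree at most $l$ with $Q_S(v_i)=y_i$, $i\in S$, in Newton's form, and measure its coefficients by $N(S)$:

$$Q_S(v)=\sum_{r=0}^{l}b_r\prod_{q<r}(v-v_{i_q}),\qquad N(S)=\max\{1,|b_1|,|b_2|^{1/2},\dots,|b_l|^{1/l}\}. \tag{2.2}$$

Let a number $h\in(0,1/3)$ and a closed interval $J$ be given, and put $\Lambda=\ln(1/h)$. We call $S$ *admissible* if its values are distinct and

$$N(S)\le\Lambda,\qquad |v_i|\le \frac1{8\Lambda}\quad(i\in S).$$

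Let $z_S$ be the point of $J$ nearest to $Q_S(0)$. We put $N(\emptyset)=1$ and $z_\emptyset=x$.

The first node is $y_1=x$. There are two ways to start.

* **Start V.** The correct value $v_1=f(x)\ne0$ is known. Take $h=|v_1|$ and $J=[x-\Lambda h,x+\Lambda h]$. Only sets containing the index $1$ count as admissible.
* **Start B.** A bound $h\ge|x-\gamma|$ is known. Take $J=[x-h,x+h]$ and request $v_1$, which may be false.

When $t\ge1$ pairs are available, the next node is chosen by the rule

$$\begin{cases} R_t\subset\{1,\dots,t\}\text{ is an admissible set of largest size, and of least }N\text{ among these},\\[2pt] y_{t+1}\in J\setminus\{y_1,\dots,y_t\},\qquad |y_{t+1}-z_{R_t}|\le h^{2^{t-1}}. \end{cases} \tag{2.3}$$

The second line allows $y_{t+1}=z_{R_t}$ unless this point is already a node. Ties and shifts are settled by any fixed rule.

For $n\ge3k+1$, the method $\mathbf{FT}(n,k)$ consists of three steps.

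1. Request $f(x)$ until some number $v_1$ has been returned $k+1$ times. If $v_1=0$, return $x$.
2. Use Start V, and spend the rest of the $n$ evaluations according to (2.3).
3. Among the admissible sets with $|S|\ge n-2k$, choose one of least $N(S)$, and return $x^+=z_S$.

If a step cannot be carried out, the method returns $x$. For $k=0$ it is, near the zero and apart from the shifts, the derivative-free scheme of [5].

**Theorem 2.1.** *Let $k\ge0$ and $n\ge3k+1$. Let $f\in C^n(\mathbf D)$ have a simple zero $\gamma$ in the open interval $\mathbf D$. There is a constant $A\ge1$ such that, for all $x$ sufficiently close to $\gamma$ and all runs with at most $k$ false answers, the method $\mathbf{FT}(n,k)$ satisfies*

$$|x^+-\gamma|\le\bigl(100A^5|x-\gamma|\bigr)^{2^{\,n-3k-1}}. \tag{2.4}$$

We first fix the constants. Let $F$ be the local inverse of $f$, defined on an interval $[-\delta,\delta]$, with $F(0)=\gamma$. Put $U=F([-\delta,\delta])$, and choose $A\ge1$ with

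$$|f'|\le A\ \text{ on }U,\qquad |F^{(r)}|\le r!\,A^r\ \text{ on }[-\delta,\delta]\quad(1\le r\le n). \tag{2.5}$$

If $f$ is analytic, Cauchy's estimates allow us to choose $\delta$ and $A$ so that (2.5) holds for all $r\ge1$. We refer to this case as $n=\infty$.

Suppose that $x\in U$ and that $h$ is so small that

$$\Lambda\ge A,\qquad \frac1{8\Lambda}\le\delta,\qquad [\gamma-2\Lambda h,\gamma+2\Lambda h]\subset U,\qquad 10^4\Lambda^8h\le1. \tag{2.6}$$

Under Start V we have $|x-\gamma|\le Ah\le\Lambda h$. Hence $\gamma\in J\subset U$ under either start.

Let $T_t$ be the set of indices $i\le t$ for which $v_i=f(y_i)$, and let $k_t=t-|T_t|$ be the number of false values. The values indexed by $T_t$ are distinct, because the nodes are distinct and $f$ is injective on $U$. Their moduli are at most $2A\Lambda h\le1/(8\Lambda)$. Their Newton coefficients are divided differences of $F$. Therefore

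$$T_t\text{ is admissible},\qquad N(T_t)\le A. \tag{2.7}$$

In particular, rule (2.3) can always be carried out.

The set $R_t$ may change completely from one step to the next. For this reason we estimate all admissible sets at once.

**Lemma 2.1.** *Assume (2.5) and (2.6), with either start. Let $B\in\{A,\Lambda\}$ and $1\le t\le n$. If $S\subset\{1,\dots,t\}$ is admissible, $N(S)\le B$, and $m=|S|-k_t\ge1$, then*

$$|z_S-\gamma|\le\varepsilon_B^{\,2^{m-1}},\qquad\text{where }\varepsilon_B=100B^4h.$$

*Proof.* By (2.6), $\varepsilon_B\le\varepsilon_\Lambda\le\sqrt h<1$. Put

$$P_B(S)=\prod_{i\in S\cap T_t}5B|v_i|.$$

Every factor is less than one, since $S$ is admissible. We first show that

$$|z_S-\gamma|\le P_B(S). \tag{2.8}$$

The function $Q_S-F$ vanishes at the $r=|S\cap T_t|\ge m$ points $v_i$, $i\in S\cap T_t$. The interpolation remainder formula gives

$$Q_S(0)-\gamma=\frac{(Q_S-F)^{(r)}(\xi)}{r!}\prod_{i\in S\cap T_t}(-v_i),\qquad |\xi|\le\frac1{8\Lambda}.$$

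On the complex circle $|\zeta-\xi|=1/(4B)$ we have $|\zeta-v_i|\le1/(2B)$ for all $i\in S$. By (2.2), $|Q_S(\zeta)-b_0|\le\sum_{j\ge1}2^{-j}=1$ there. Cauchy's estimate yields $|Q_S^{(r)}(\xi)|\le r!(4B)^r$. Since $(4B)^r+A^r\le(5B)^r$, we get $|Q_S(0)-\gamma|\le P_B(S)$. Projection onto $J$ does not increase the distance to $\gamma$, so (2.8) follows.

It remains to prove that

$$P_B(S)\le\frac{\varepsilon_B^{\,2^{m-1}}}{10B^2}. \tag{2.9}$$

We use induction on $t$, for both values of $B$ together. If $t=1$, then $m\ge1$ means that $S=\{1\}$ and $v_1$ is correct. Under either start $|v_1|\le Ah$, so $P_B(S)\le10B^2h$, as required.

Assume (2.9) at time $t$. Let $S\subset\{1,\dots,t+1\}$ satisfy the hypotheses, with $m=|S|-k_{t+1}$. Put

$$S'=S\setminus\{t+1\},\qquad m'=|S'|-k_t.$$

The coefficients in (2.2) are taken in chronological order. Hence $S'$ is admissible and $N(S')\le N(S)\le B$.

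*Case 1: $t+1\notin S$, or $v_{t+1}$ is false.* Then $P_B(S)=P_B(S')$ and $m\le m'$. The induction hypothesis gives (2.9).

*Case 2: $t+1\in S$, $v_{t+1}$ is correct, and $m'=0$.* Then $m=1$, and it suffices to find one factor of $P_B(S)$ that is at most $10B^2h$. Under Start V, take $5B|v_1|=5Bh$. Under Start B, take $5B|v_{t+1}|\le5BA\cdot2h$.

*Case 3: $t+1\in S$, $v_{t+1}$ is correct, and $m'\ge1$.* Then $m=m'+1$. Put

$$E=\frac{\varepsilon_B^{\,2^{m'-1}}}{10B^2},$$

and note that $h^{2^{m'-1}}\le E$. By (2.3), $|R_t|\ge|S'|$. If $N(R_t)\le B$, the induction hypothesis and (2.8) give $|z_{R_t}-\gamma|\le E$.

If instead $N(R_t)>B\ge N(S')$, the choice of least $N$ in (2.3) forces $|R_t|\ge|S'|+1$. The induction hypothesis with $\Lambda$ in place of $B$ then gives

$$|z_{R_t}-\gamma|\le\varepsilon_\Lambda^{\,2^{m'}}\le h^{2^{m'-1}}\le E.$$

The shift in (2.3) is also at most $E$, because $m'\le t$. In both situations $|y_{t+1}-\gamma|\le2E$, and so $5B|v_{t+1}|\le10B^2E$. Since $P_B(S')\le E$,

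$$P_B(S)\le10B^2E^2=\frac{\varepsilon_B^{\,2^{m'}}}{10B^2}.$$

This is (2.9). □

*Proof of Theorem 2.1.* A number returned $k+1$ times is correct. Step 1 therefore finds $v_1=f(x)$ after $k+1+j$ requests, where $j\le k$ answers were false. If $v_1=0$, then $x^+=x=\gamma$. Otherwise $0<h\le A|x-\gamma|$, and (2.6) holds for $x$ close to $\gamma$.

Step 2 ends with $t=n-k-j$ pairs, of which $k_t\le k-j$ are false. Thus $|T_t|\ge n-2k$. By (2.7), the set $S$ of Step 3 exists and has $N(S)\le A$. Moreover, $|S|-k_t\ge n-3k\ge1$. Lemma 2.1 with $B=A$ gives (2.4). □

We next show that the order in (2.4) cannot be raised. We use the following result.

**Colbrook's theorem** [2, Theorem 1.1]. *Consider a method without memory with $m\ge1$ correct evaluations of a function or its derivatives. Its rules need not be continuous or measurable. For every $p>2^{m-1}$ there are an entire function $f$, real on $\mathbf R$ with $3/4\le f'\le5/4$ there, and starting points $x_s\ne\gamma$ tending to its real zero $\gamma$, such that $|x_s^+-\gamma|/|x_s-\gamma|^p\to\infty$.*

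**Theorem 2.2.** *Suppose that a method without memory with $n$ evaluations of the function or its derivatives has order $p$ under $k$ faults at every simple zero of every real analytic function. Then*

$$p\le\max\{1,\,2^{\,n-3k-1}\}.$$

*Proof.* Call the method $M$, and let $p>1$. By adding requests whose answers are ignored, we may assume that $n\ge3k+1$ and that every run has exactly $n$ requests. Extend the rules of $M$ arbitrarily wherever they are undefined. A request for $f(x)$ itself will be called *central*. Put $m=n-3k$.

We define a method $M'$ with $m$ correct evaluations. It evaluates $f(x)$ and simulates $M$, supplying the answers as follows.

* Every central request receives the stored value $f(x)$.
* The first $m-1$ noncentral requests are answered by actual evaluations.
* The next $k$ noncentral requests receive the entries of a vector $u\in\mathbf R^k$.
* Any further noncentral requests receive successive entries of a vector $w\in\mathbf R^n$.

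The actual evaluations do not depend on $u$ or $w$. Let $X(u,w)$ be the output of the simulation. The method $M'$ returns

$$X^*=\inf_u\,\sup_w X(u,w),$$

or $x$ if this is not finite.

Let $f$ be entire and real on $\mathbf R$, with a simple zero $\gamma$. Let $x\ne\gamma$ be so close to $\gamma$ that (2.1) holds, $f'(x)\ne0$, and

$$E:=K|x-\gamma|^p<|x-\gamma|.$$

We claim that, in the run of $M$ with correct answers, at least $k+1$ of the first $n-k$ requests are central. Suppose not. Keep the first $n-k$ answers. In the last $k$ steps, answer central requests by $0$ and all other requests correctly. This run has at most $k$ false answers for $f$, so its output is within $E$ of $\gamma$.

By Hermite interpolation, there is a polynomial $g$ with $g(x)=0$ and $g'(x)=f'(x)$ that agrees with $f$ on all noncentral requests of this run. For $g$, the only false answers are the central ones among the first $n-k$, and there are at most $k$ of them. Since $x$ is a simple zero of $g$, estimate (2.1) for $g$ forces the output to be $x$. This contradicts $E<|x-\gamma|$ and proves the claim.

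Consequently, at most $n-2k-1=(m-1)+k$ of the first $n-k$ requests of the correct run are noncentral. Choose $u$ to consist of the corresponding answers of that run, with any unused entries arbitrary. For every $w$, the first $n-k$ simulated answers are then correct, so at most $k$ answers are false. Hence $X^*\le\gamma+E$.

On the other hand, for every $u$ the entries of $w$ can be chosen successively to be correct. Again at most $k$ answers are false, so $\sup_wX(u,w)\ge\gamma-E$. Hence $X^*\ge\gamma-E$.

Thus $|X^*-\gamma|\le K|x-\gamma|^p$ for every such $f$ and all $x\ne\gamma$ near $\gamma$. Colbrook's theorem gives $p\le2^{m-1}$. □

## 3. Numerical examples

Table 3.1 compares the worst-case numbers of evaluations of three methods. **RM** is the Kung–Traub method with each value repeated until it has occurred $k+1$ times. **FT** is the method of Theorem 2.1. **FB** is the method of Theorem 3.1(a) below, which is given an error bound.

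**Table 3.1. Evaluations per iteration with at most $k$ false values**

| Order | $k$ | RM | FT | FB |
|---|---|---|---|---|
| 4 | 0 | 3 | 3 | 3 |
| 4 | 1 | 7 | 6 | 5 |
| 4 | 2 | 11 | 9 | 7 |
| 16 | 2 | 17 | 11 | 9 |
| 256 | 3 | 39 | 18 | 15 |
| $2^{m-1}$ | $k$ | $(k+1)m+k$ | $m+3k$ | $m+2k$ |

The following run of $\mathbf{FT}(6,1)$ can be checked by hand. Take $f(x)=x/(1+x)$, so that $F(v)=v/(1-v)$. For a nonempty set of correct pairs, the remainder formula gives $Q_S(0)=-\prod_{i\in S}(-y_i)$. We break ties lexicographically and shift a repeated node to the right by the full amount allowed in (2.3).

Let $x=10^{-3}$, and let the first two answers be correct. Then $h=1/1001$, $\Lambda\approx6.9$, $y_2=x+h$, and $y_3=-y_1y_2\approx-2\cdot10^{-6}$. Suppose that the next answer is the false value $v_3=0$, which presents $y_3$ as the zero. The set $\{1,2,3\}$ is admissible, so $y_4=y_3+h^4$.

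The correct value $v_4$ exposes a conflict. The last Newton coefficients of $\{1,2,3,4\}$, $\{1,3,4\}$ and $\{2,3,4\}$ have moduli of about $5\cdot10^5$, $10^3$ and $5\cdot10^2$, so these sets are inadmissible. The sets $\{1,2,3\}$ and $\{1,2,4\}$ tie, and the rule selects the wrong one, giving $y_5=y_3+h^8$. After this last evaluation, the only admissible set with at least four elements is $\{1,2,4,5\}$. The output is $-y_1y_2y_4y_5\approx-8\cdot10^{-18}$.

### 3.1. Convergence enhancement through an error bound and memory

The method $\mathbf{FT}(n,k)$ spends $k$ evaluations on confirming $f(x)$, which tells it the size of the error. Start B saves these evaluations. The process can also be continued indefinitely, and it then needs no bound on the number of faults. By the R-order of a sequence $z_t\to\gamma$ we mean $\liminf_{t\to\infty}\bigl(\ln(1/|z_t-\gamma|)\bigr)^{1/t}$.

**Theorem 3.1.** *Let $\gamma$ be a simple zero of $f$, and let $|x-\gamma|\le h$, where $h$ is small enough for (2.6). Apply (2.3) with Start B.*

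*(a) Let $f\in C^n(\mathbf D)$ and $n\ge2k+1$, and let at most $k$ of the first $n$ values be false. If $S\subset\{1,\dots,n\}$ has least $N(S)$ among the admissible sets with $|S|\ge n-k$, then*

$$|z_S-\gamma|\le(100A^4h)^{2^{\,n-2k-1}}.$$

*(b) Let $f$ be analytic, with (2.5) valid for all $r$. Whatever the false values are,*

$$|z_{R_t}-\gamma|\le(100\Lambda^4h)^{2^{\,t-2k_t-1}}\qquad\text{whenever }t>2k_t.$$

*In particular, if $\limsup k_t/t\le\rho<1/2$, then $z_{R_t}\to\gamma$ with R-order at least $2^{1-2\rho}$.*

*Proof.* In (a), property (2.7) shows that $S$ exists and that $N(S)\le A$. Also $|S|-k_n\ge n-2k$. Apply Lemma 2.1 with $B=A$.

In (b), property (2.7) gives $|R_t|-k_t\ge|T_t|-k_t=t-2k_t$. Apply Lemma 2.1 with $B=\Lambda$ and $n=\infty$. The last assertion follows because $100\Lambda^4h<1$. □

For $p=2^{n-2k-1}>1$ and small $h$, part (a) can be iterated with $x^+=z_S$ and the new bound $h^+=\Lambda h^p$. By the strong law of large numbers, the rate in part (b) holds almost surely if the values are corrupted independently with probability $\rho<1/2$.

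### 3.2. Limits of robustness

Both rates in Theorem 3.1 are optimal for deterministic derivative-free methods. To show this, let $\mathbf D=(-1/2,1/2)$ and $\|g\|=\sup_{|z|<3/2}|g(z)|$. Let $\mathcal A$ be the class of functions $f$ that are analytic for $|z|<3/2$, are real for real $z$, and satisfy $\|f-\mathrm{id}\|\le1/4$.

Each $f\in\mathcal A$ has $3/4\le f'\le5/4$ on $\mathbf D$, and it has exactly one zero $\gamma_f$ there. Moreover,

$$|\gamma_f|\le\tfrac14,\qquad |\gamma_f-\gamma_g|\le\tfrac43\|f-g\|\quad(f,g\in\mathcal A). \tag{3.1}$$

By Rouché's theorem, the inverse functions are analytic and uniformly bounded on the unit disc. Hence one choice of $A$, and one threshold for $h$, serve in Theorem 3.1 for the whole class.

**Theorem 3.2.** *Consider deterministic procedures that request function values at points of $\mathbf D$.*

*(a) Suppose that a procedure receives $(x,h)$, makes at most $n$ requests, and returns $x^+$. For every $p>\max\{1,2^{n-2k-1}\}$ there are $f\in\mathcal A$, inputs with $|x_s-\gamma_f|\le h_s\to0$, and runs with at most $k$ false answers each, such that $|x_s^+-\gamma_f|/h_s^p\to\infty$.*

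*(b) Suppose that a procedure with unlimited memory gives an estimate $z_t$ after its $t$-th request. For every $h>0$ and $0\le\rho<1/2$ there are $f\in\mathcal A$ with $|\gamma_f|\le h$, and a run with at most $\rho t$ false answers among the first $t$ for every $t$, such that $z_t$ does not converge to $\gamma_f$ with R-order greater than $2^{1-2\rho}$.*

The proof uses corrections that preserve earlier answers. This device goes back to Brent, Winograd and Wolfe [1] and is also used in [2]. We let the construction split into two branches that answer in turn.

**Lemma 3.1.** *Let $f_0\in\mathcal A$ have the zero $\gamma_0$, and let $0<\eta\le\frac14-\|f_0-\mathrm{id}\|$. Let $Y\subset\mathbf D\setminus\{\gamma_0\}$ be finite. There is $c\in(0,1)$ with the following property. Let $0<r\le c$, $m\ge1$ and $k\ge0$, and let a procedure make $m+2k$ requests and return a number $X$. Then there are a run and a function $f\in\mathcal A$ such that:*

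1. *$\|f-f_0\|\le\eta$, $f=f_0$ on $Y$, and $|\gamma_f-\gamma_0|\le2r$;*
2. *the first $m$ answers, and every second one of the remaining $2k$, are correct for $f$;*
3. *$\gamma_f$ is neither in $Y$ nor among the points of the requests in item 2;*
4. *$|X-\gamma_f|\ge(cr)^{2^{m-1}}$.*

*Proof.* Put $\omega_0(z)=\prod_{y\in Y}\frac{z-y}{2}$, so that $\|\omega_0\|\le1$. Choose $r_*\in(0,1/10)$ and $\mu\in(0,1]$ with $|\omega_0|\ge\mu$ on $[\gamma_0-2r_*,\gamma_0+2r_*]$. Let $\sigma=\eta\mu/5$ and $c=\min\{r_*,\sigma/32\}$. Define

$$r_1=r,\qquad r_j=8\Bigl(\frac{\sigma r}{32}\Bigr)^{2^{j-2}}\quad(j\ge2).$$

Then, for all $j\ge1$,

$$r_{j+1}\le\frac{r_j}3,\qquad r_j\le4\sigma2^{-j}\prod_{i<j}\frac{r_i}4. \tag{3.2}$$

For $j\ge2$ the second relation is an equality, since $r_2=\sigma r/4$ and $r_{j+1}=r_j^2/8$.

Suppose that points $q_1,q_2,\ldots\in\mathbf D$ are presented one at a time. On receiving $q_j$, put $\gamma_j=\gamma_{j-1}\pm r_j$, moving away from $q_j$. Either sign is allowed if $q_j=\gamma_{j-1}$. Define

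$$f_j=f_{j-1}-\frac{f_{j-1}(\gamma_j)}{\omega_{j-1}(\gamma_j)}\,\omega_{j-1},\qquad \omega_j(z)=\omega_{j-1}(z)\,\frac{z-q_j}2.$$

By (3.2), all $\gamma_l$ lie within $3r/2$ of $\gamma_0$. For $l\ge j$, the point $\gamma_l$ is on the same side of $q_j$ as $\gamma_j$, at distance at least $r_j/2$. Hence

$$|\omega_{j-1}(\gamma_j)|\ge\mu\prod_{i<j}\frac{r_i}4.$$

If $f_{j-1}\in\mathcal A$ has the zero $\gamma_{j-1}$, then $|f_{j-1}(\gamma_j)|\le5r_j/4$. As $\|\omega_{j-1}\|\le1$, it follows from (3.2) that

$$\|f_j-f_{j-1}\|\le5\sigma2^{-j}/\mu=\eta2^{-j}.$$

By induction, $f_j\in\mathcal A$ and its zero is $\gamma_j$. All $f_j$ agree on $Y$, and $f_l(q_j)=f_j(q_j)$ for $l\ge j$.

Use the first $m$ requested points as $q_1,\dots,q_m$, and answer the $j$-th request by $f_j(q_j)$. Then make two copies of the construction. Present both with the auxiliary point $q_{m+1}=\gamma_m$, and take the plus sign in one copy and the minus sign in the other. Pass the remaining $2k$ requests to the two copies alternately. Each copy treats a request as its next point $q_j$ and answers $f_j(q_j)$.

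The final function of either copy satisfies items 1–3. The two final zeros lie on opposite sides of $\gamma_m$, each at distance at least $r_{m+1}/2\ge(cr)^{2^{m-1}}$. One of them therefore satisfies item 4. □

*Proof of Theorem 3.2.* We apply Lemma 3.1 in stages $s=1,2,\dots$, beginning with $f^{(0)}=\mathrm{id}$, $Y=\emptyset$ and $0<\eta_1\le1/8$. Stage $s$ starts from $f^{(s-1)}$ with tolerance $\eta_s$. The lemma supplies a constant $c_s$, after which we choose $r$, $m$ and $k$. It then gives a function $f^{(s)}$ and an output $X_s$ at distance at least

$$E_s=(c_sr)^{2^{m-1}}\le r$$

from the zero of $f^{(s)}$. We add the points of item 2 to $Y$ and put $\eta_{s+1}=\min\{\eta_s/2,E_s/8\}$. Item 3 permits the next stage.

The functions $f^{(s)}$ converge to some $f\in\mathcal A$, and all answers covered by item 2 remain correct for $f$. By (3.1), the zero moves by at most $\frac43\cdot2\eta_{s+1}\le E_s/3$ after stage $s$. Thus

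$$|X_s-\gamma_f|\ge E_s/2. \tag{3.3}$$

(a) We may assume that $n\ge2k+1$ and that exactly $n$ requests are made. At stage $s$ take $m=n-2k$, let $x_s$ be the zero of $f^{(s-1)}$, and put $h_s=3r$. Since $p>2^{m-1}$, we can choose $r\le\min\{c_s,1/s\}$ so small that $E_s/2\ge s\,h_s^p$. Finally, $|x_s-\gamma_f|\le2r+E_s/3\le h_s$, and (3.3) gives the assertion.

(b) Take also $\eta_1\le h/3$, so that $|\gamma_f|\le h$ by (3.1). Stage $s$ continues one and the same run from time $t_{s-1}$ to time $t_s=t_{s-1}+m+2k$, where $t_0=0$ and $X_s=z_{t_s}$. Choose

$$r=c_s,\qquad k=\max\Bigl\{0,\Bigl\lfloor\frac{2\rho m-1}{2-4\rho}\Bigr\rfloor\Bigr\}.$$

The first $m$ answers of the stage are correct. For $1\le i\le2k$, at most $(i+1)/2\le\rho(m+i)$ of its first $m+i$ answers are false. Summing over the stages, at most $\rho t$ of the first $t$ answers of the run are false, for every $t$.

For fixed $s$ and $m\to\infty$, we have $m/t_s\to1-2\rho$, while

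$$\ln(2/E_s)=\ln2+2^m\ln(1/c_s).$$

We can therefore choose $m$ so large that $(\ln(2/E_s))^{1/t_s}\le2^{1-2\rho}+1/s$. By (3.3), if $z_t$ converges to $\gamma_f$, its R-order is at most $2^{1-2\rho}$. □

All optimality statements above concern the number of evaluations. By (2.7), the set $R_t$ can be found by testing at most $\sum_{j\le k_t}\binom tj$ sets in order of decreasing size. We do not claim that this arithmetic cost is the least possible.
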